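\documentclass[11pt,oneside]{amsart}
\usepackage{amssymb,geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cY}{\mathcal Y}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title[Moderate deviations for polynomial chaos]{Moderate deviations for polynomial chaos at non-critical speeds and a sharp invariance principle}
\author{Claude}
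\date{Autonomous unpublished manuscript}

\begin{abstract}
We compute the moderate deviations of polynomials of bounded degree in arbitrarily many independent Gaussian variables. Let $Q$ be centered and of degree at most $d$, and let the speed $v\to\infty$ stay away from at most $d-1$ explicit critical values. Then the level that $Q$ exceeds with probability $e^{-v}$ is given, up to an error $o(\|Q\|_{L^v})$, by a variational formula over polynomials with a quadratic cost. At a critical speed the formula can fail. For multilinear polynomials we then use Lindeberg's method to show that the deviations at speed $v$ are the same for all independent, standardized, uniformly sub-Gaussian variables if and only if no set of $v$ variables is influential in $L^v$. As consequences we obtain the optimal range of speeds in terms of the maximal influence, and a necessary and sufficient condition for a Gaussian polynomial to have the normal rate function.
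\end{abstract}

\maketitle

\section{Introduction}

Lindeberg's proof of the central limit theorem \cite{Lin} exchanges the summands of a sum for Gaussian ones. The argument makes little use of linearity. Rotar' \cite{Rot} and Mossel, O'Donnell and Oleszkiewicz \cite{MOO} extended it to multilinear polynomials in which no single variable has much influence, and Chatterjee \cite{Cha} extended it to smooth functions; see also \cite{NPR,HAO}. These invariance principles bound differences of probabilities, so they say little about exponentially rare events. Eichelsbacher and L\"owe \cite{EL} noticed that the replacement can also be run with quotients of Laplace transforms, and obtained moderate deviations for sums, martingales and random sums. Their examples support a rule of thumb which they discuss: the rate function does not depend on the law of the summands, and it can be read off from the tail of the limit distribution, Gaussian or not.

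We ask what becomes of this rule for polynomials. What is the rate function, and when is it universal? Recall that real random variables $(Y_n)_n$ satisfy a large deviation principle (LDP) with speed $v_n\to\infty$ and good rate function $I:\R\to[0,\infty]$ if $I$ has compact level sets and, for all Borel sets $S$,
$$
-\inf_{S^\circ}I\le\liminf_{n\to\infty}\frac1{v_n}\log\P(Y_n\in S)\le\limsup_{n\to\infty}\frac1{v_n}\log\P(Y_n\in S)\le-\inf_{\overline S}I .
$$
One speaks of a moderate deviation principle (MDP) when the scale lies between that of the typical fluctuations and that of a law of large numbers. We impose no relation between the speed and the number of variables, and use the two terms interchangeably.

The first question is already difficult for a polynomial $Q(G)$ of a standard Gaussian vector, and exact answers are known in several separate situations. For a fixed $Q$ the far tail is governed by the part of top degree \cite{Bor,Led}. For sequences with a normal limit, Schulte and Th\"ale \cite{ST} obtained the quadratic rate function up to a speed determined by the fourth cumulant, and Fang and Koike \cite{FK} proved relative error bounds, also for homogeneous sums. Degenerate $U$-statistics are treated in \cite{ES}. The theory of nonlinear large deviations \cite{CD,Eld,Aug} reduces the problem to shifts of the mean when the gradient has low complexity, but shifts do not even produce the normal regime of a quadratic form. For arbitrary polynomials the strongest result we know is Lata\l a's theorem \cite{Lat}, in the form given by Adamczak and Wolff \cite{AW}. It determines the moments and the logarithm of the tail up to constant factors that depend on the degree.

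In Section 2 we find the exact asymptotics. Let $Q$ be centered and of degree at most $d$. If $v$ is large and far from at most $d-1$ critical values, the level exceeded by $Q(G)$ with probability $e^{-v}$ is
\begin{equation}\label{formula}
\max\bigl\{\E\bigl[e^{P(\partial)}Q(G)\bigr]:\ P(0)=0,\ \tfrac12\|P\|^2\le v\bigr\}+o\bigl(\|Q(G)\|_v\bigr),
\end{equation}
uniformly in $Q$ and in the dimension. Here $P$ runs through polynomials and $\|P\|^2=(P(\partial)P)(0)$. Linear $P$ give the shifts of the mean. In general one should think of the homogeneous parts of $P$ as changes in the cumulants of $G$, of all orders, each bought at a quadratic cost. We give no formula at the critical speeds, and an example shows that \eqref{formula} can be false there.

Section 3 answers the second question for multilinear polynomials of uniformly sub-Gaussian variables, at all speeds including the critical ones. The deviations at speed $v$ are universal if and only if every set of at most $v$ variables has negligible influence in $L^v$. If $\tau$ is the usual maximal influence, this is the case when $\tau v^d\to0$, and the exponent $d$ is optimal. In Section 4 we characterize the rate functions $|x|^{2/k}/2$ for Gaussian polynomials, find the optimal range in the fourth moment theorem for moderate deviations, and work out two examples.

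Several ideas in the proofs come from elsewhere. That suitably spread out polynomials behave like new independent Gaussian variables is known for convergence in distribution \cite{NP,DS,HMP}. Lemma \ref{pac} is a localized form of the key estimate in \cite{Lat}, proved by the PAC-Bayesian smoothing which Aden-Ali \cite{AA} used for that estimate. Decomposing a measure by observing it through Gaussian noise goes back to Eldan \cite{Eld2}, in the formulation of El Alaoui and Montanari \cite{EM}. The main new step is Proposition \ref{key}, which converts an adapted shift of $G$ into a polynomial $P$ without any loss in the norm.

\section{Polynomials of Gaussian random variables}

\subsection{The rate function}
The degree bound $d$ is fixed throughout. We write $\lesssim$ and $\asymp$ for inequalities up to constants that depend only on $d$ and on parameters declared to be fixed. They never depend on the dimension $N$. The vector $G$ is standard Gaussian in $\R^N$, its law is $\gamma$, and $\|\cdot\|_p$ is the $L^p$-norm. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\op}$ for the norm of a multilinear form.

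On real polynomials we use the Fischer inner product
$$
\la A,P\ra=(P(\partial)A)(0),\qquad \|P\|^2=\la P,P\ra .
$$
It is invariant under rotations, the monomials are orthogonal with $\|z^a\|^2=a!$, and multiplication by $P$ is adjoint to $P(\partial)$. Let $\cH$ be the Euclidean space of polynomials of degree at most $d$ without constant term. We identify a vector $u$ with the linear form $z\mapsto u\cdot z$ in $\cH$.

The \emph{smoothing} of a polynomial $Q$ is $A(z)=\E Q(G+z)$, so that $\la A,P\ra=\E[P(\partial)Q(G)]$. Smoothing maps Hermite polynomials to monomials. Hence $\|A\|=\|Q(G)\|_2$, and a multilinear polynomial is its own smoothing. For $j\ge1$ put
$$
\alpha_j(A)=\max_{P\in\cH,\ \|P\|\le1}|\la A,P^j\ra|,\qquad \beta_j(Q)=\E\|\nabla^jQ(G)\|_{\op}.
$$
Both vanish for $j>d$, and $\alpha_1(A)$ is the standard deviation of $Q(G)$. If $Q$ is centered, that is $\E Q(G)=0$, let
$$
M_Q(r)=\max_{P\in\cH,\ \|P\|\le r}\la A,e^P\ra=\max_{P\in\cH,\ \|P\|\le r}\ \sum_{j=1}^d\frac{\la A,P^j\ra}{j!}.
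$$

We consider nonzero centered polynomials $Q=Q_n$ of degree at most $d$ in $N=N_n$ variables, and speeds $v=v_n\to\infty$. The index $n$ is usually suppressed, and all limits refer to $n\to\infty$. The scale of the deviations at speed $v$ is
$$
b=\|Q(G)\|_v .
$$
We will see that $b\asymp\sum_jv^{j/2}\beta_j(Q)$. Our assumption is that no two neighbouring terms of this sum are both of leading order.

\begin{ass}\label{noncrit}
For $j=1,\dots,d-1$ we have $\min\{v^{j/2}\beta_j(Q),\,v^{(j+1)/2}\beta_{j+1}(Q)\}=o(b)$.
\end{ass}

\begin{theorem}\label{main}
Suppose that Assumption \ref{noncrit} holds. Then for all $\rho,\eps>0$
\begin{align}
\limsup\frac1v\log\P\bigl(Q(G)>M_Q(\rho\sqrt v)+\eps b\bigr)&\le-\rho^2/2,\label{upper}\\
\liminf\frac1v\log\P\bigl(Q(G)>M_Q(\rho\sqrt v)-\eps b\bigr)&\ge-\rho^2/2.\label{lower}
\end{align}
In particular, $t_v=\inf\{t:\P(Q(G)>t)\le e^{-v}\}$ satisfies $t_v=M_Q(\sqrt{2v})+o(b)$. If moreover $M_{\pm Q}(\rho\sqrt v)/b\to\ell_\pm(\rho)$ for all $\rho\ge0$, which is always true along a subsequence, then $Q(G)/b$ satisfies an LDP with speed $v$ and good rate function
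$$
I(\pm x)=\inf\{\rho^2/2:\ \ell_\pm(\rho)\ge x\},\qquad x\ge0 .
$$
\end{theorem}

\begin{remark}
Call the numbers $(\beta_j/\beta_{j+1})^2$ with $\beta_{j+1}>0$ the \emph{critical speeds} of $Q$. Assumption \ref{noncrit} holds if the logarithmic distance of $v$ from them tends to infinity. Arguing by contradiction, we obtain a statement without sequences. For each $\eps>0$ there is $L=L(d,\eps)$ such that $|t_v-M_Q(\sqrt{2v})|\le\eps\|Q(G)\|_v$ for every centered $Q$ of degree at most $d$ and every $v\ge L$ that is not within a factor $L$ of a critical speed. Note that the error is measured on the scale of the heavier of the two tails.
\end{remark}

\begin{example}
The assumption cannot be dropped. For integer $v$ let $Q(x)=\sum_{i\le v}(x_i^2-1)$. Then $A(z)=|z|^2$ and $M_Q(\sqrt{2v})=\max_{0\le y\le\sqrt{2v}}(2v-y^2+\sqrt{2v}\,y)=5v/2$. By Cram\'er's theorem, however, $t_v/v$ converges to the positive root of $x-\log(1+x)=2$, which is about $3.5$.
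\end{example}

The rest of this section is the proof of Theorem \ref{main}.

\subsection{Moments and entropy}
We use three known results. For a tensor $a$ of order $r$ and a partition $\cJ$ of its $r$ indices into $j$ groups, let $\|a\|_\cJ$ be the supremum of the pairing of $a$ with $u_1\otimes\dots\otimes u_j$, where $u_i$ is a tensor of Euclidean norm one in the indices of the $i$th group.

\begin{itemize}
\item[(T1)] (\cite{Lat}, \cite[Theorem 1.3]{AW}.) Let $Q$ have degree at most $d$, and let $a^{(r)}=\E\nabla^rQ(G)=\nabla^rA(0)$. Then for $p\ge2$
$$\|Q(G)-\E Q(G)\|_p\asymp\sum_{r=1}^d\sum_\cJ p^{\#\cJ/2}\|a^{(r)}\|_\cJ .$$
\item[(T2)] (See \cite{AG}.) Let $F$ be a polynomial of degree at most $d$ with values in a seminormed space. For fixed $q$, the $L^q$-norm and the $L^1$-norm of $F(G)$ are comparable. The $L^p$-norm of each Wiener chaos component of $F(G)$, taken with respect to any set of coordinates, is $\lesssim$ that of $F(G)$, uniformly in $p\ge1$. (The components are fixed linear combinations of Mehler operators applied to $F$.)
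\item[(T3)] (\cite{Tal}.) If $\mu$ has finite relative entropy $H(\mu|\gamma)$, the increasing triangular map $T$ that sends $\gamma$ to $\mu$ satisfies $\E|T(G)-G|^2\le2H(\mu|\gamma)$.
\end{itemize}
The map $T$ is built from conditional quantile functions. It is almost everywhere invertible and depends measurably on $\mu$.

If $P_i(z)$ is the pairing of a symmetric tensor $u_i$ with $z^{\otimes r_i}$, then $\|P_i\|^2=r_i!\,|u_i|^2$, and $\la A,P_1\cdots P_j\ra$ is the pairing of $a^{(r_1+\dots+r_j)}$ with $u_1\otimes\dots\otimes u_j$. Splitting into homogeneous parts and polarizing, we get
\begin{equation}\label{alpha}
\alpha_j(A)\asymp\sup_{P_i\in\cH,\ \|P_i\|\le1}|\la A,P_1\cdots P_j\ra|\asymp\max_{r,\ \#\cJ=j}\|a^{(r)}\|_\cJ .
\end{equation}

\begin{lemma}\label{norms}
For centered $Q$ and $p\ge2$ we have $\alpha_j(A)\lesssim\beta_j(Q)$ and
\begin{equation}\label{mom}
\|Q(G)\|_p\asymp\sum_{j=1}^dp^{j/2}\alpha_j(A)\asymp\sum_{j=1}^dp^{j/2}\beta_j(Q).
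\end{equation}
\end{lemma}

\begin{proof}
The first equivalence is (T1) with \eqref{alpha}. Let $G^1,G^2,\dots$ be independent copies of $G$. For a symmetric tensor $c$ of order $l$ and $\#\cJ=j$ we claim that
$$
\|c\|_\cJ^2\le\E\|c[G^1,\dots,G^{l-j},\cdot\,]\|_{\op}^2 .
$$
Given unit tensors $u_1,\dots,u_j$, contract all indices but one of each $u_i$ with its own subset of the $G^h$. This gives independent vectors $w_i$ with $\E|w_i|^2=1$. The pairing of $c$ with $u_1\otimes\dots\otimes u_j$ equals $\E c[G^1,\dots,G^{l-j},w_1,\dots,w_j]$, so the claim follows from Cauchy--Schwarz.

Next let $h=r-j\ge1$. Up to the factor $h^{-h/2}$, the tensor $a^{(r)}[G^1,\dots,G^h,\cdot\,]$ is the component of $\nabla^jQ((G^1+\dots+G^h)/\sqrt h)$ that lies in the first chaos of each $G^i$. For $h=0$ it is the expectation of $\nabla^jQ(G)$. With (T2) and the claim we obtain
\begin{equation}\label{dec}
\E\|a^{(r)}[G^1,\dots,G^{r-l},\cdot\,]\|_\cJ\lesssim\beta_j(Q),\qquad \#\cJ=j\le l\le r .
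\end{equation}
The case $l=r$ gives $\alpha_j\lesssim\beta_j$.

Finally, apply (T1) to $y\mapsto Q((x+y)/\sqrt2)$ and integrate over $x\sim\gamma$. This bounds $p^{j/2}\E\|F(G)\|_{\op}$ by a constant times $\|Q(G)\|_p$, where $F(x)=\E\nabla^jQ((x+G)/\sqrt2)$. The chaos components of $F$ are fixed nonzero multiples of those of $\nabla^jQ$. Hence $p^{j/2}\beta_j\lesssim\|Q(G)\|_p$ by (T2).
\end{proof}

By \eqref{mom}, $\|Q(G)\|_{\lambda p}\lesssim\lambda^{d/2}\|Q(G)\|_p$ for $\lambda\ge1$. The inequalities of Paley--Zygmund and Markov therefore give, for $p\ge2$ and $x\ge C$,
\begin{equation}\label{pz}
\P\bigl(|Q(G)|\ge\tfrac12\|Q(G)\|_p\bigr)\ge e^{-Cp},\qquad
\P\bigl(|Q(G)|\ge x\|Q(G)\|_p\bigr)\le e^{-cpx^{2/d}}.
\end{equation}

For a polynomial $V$ let $A\lrcorner V\in\cH$ be $V(\partial)A$ without its constant term. Thus $\la A\lrcorner V,U\ra=\la A,VU\ra$ for $U\in\cH$.

\begin{lemma}\label{pac}
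Let $A$ have degree at most $d$, let $1\le j\le d$ and $p\ge1$. Let $g$ be a standard Gaussian vector in a subspace of $\cH$, and let $U_1,\dots,U_j$ be random elements of the unit ball of $\cH$, which may depend on $g$ in any way. Then
\begin{equation}\label{pac1}
|\E\la A,gU_1\cdots U_j\ra|\lesssim\sqrt p\,\alpha_{j+1}(A)+\sum_{l=1}^j\Bigl(\E\Bigl\|A\lrcorner\prod_{i\ne l}U_i\Bigr\|^2\Bigr)^{1/2}+\sum_{i=1}^{j-1}p^{(i-j)/2}\alpha_i(A).
\end{equation}
In particular, for $1\le k\le d$,
\begin{equation}\label{pac2}
\E\sup_{U_i\in\cH,\ \|U_i\|\le1}|\la A,gU_2\cdots U_k\ra|\lesssim p^{(1-k)/2}\sum_{i=1}^kp^{i/2}\alpha_i(A).
\end{equation}
\end{lemma}

\begin{proof}
Let $Y_l=U_l+p^{-1/2}\xi_l$, where the $\xi_l$ are standard Gaussian in $\cH$, independent of each other and of everything else. The mutual information between $g$ and $Y=(Y_l)_l$ is at most that between $(U_l)_l$ and $Y$, which is at most $jp/2$. Hence $\E\|\E[g|Y]\|^2\le jp$ by (T3). Since the $\xi_l$ are independent and centered,
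$$
|\E\la A,gU_1\cdots U_j\ra|=|\E\la A,\E[g|Y]\,Y_1\cdots Y_j\ra|\le\sqrt{jp}\,\bigl(\E\|A\lrcorner(Y_1\cdots Y_j)\|^2\bigr)^{1/2}.
$$
Expand the product. Consider a term with $r$ noise factors, and let $V$ be the product of the remaining $U_i$. Its conditional second moment is $p^{-r}$ times the squared Hilbert--Schmidt norm of the form $(W_0,\dots,W_r)\mapsto\la A\lrcorner V,W_0\cdots W_r\ra$ on $\cH$. On homogeneous parts, multiplication is a bounded multiple of the symmetrization of tensors, so it is a bounded linear map on $\cH^{\otimes(r+1)}$. The Hilbert--Schmidt norm is therefore $\lesssim\|A\lrcorner V\|$. We keep this bound for $r=1$ and use $\|A\lrcorner V\|\lesssim\alpha_{j-r+1}(A)$ otherwise. This proves \eqref{pac1}. For \eqref{pac2} take $j=k-1$ and let the $U_i$ be maximizers; the case $k=1$ is trivial.
\end{proof}

\subsection{Splitting the variables into blocks}
Write the points of $(\R^N)^m$ as $z=(z_1,\dots,z_m)$, and the standard Gaussian vector on this space as $G=(G_1,\dots,G_m)$. A \emph{block polynomial} is an element of $\cH$ that is affine in each of the $m$ vectors $z_t$. In particular it is multilinear. For a block polynomial $B$ put
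$$
B_t(z)=B\bigl((G_1,\dots,G_t,0,\dots,0)+z\bigr),\qquad \bar\alpha_j(B)=\max_{0\le t\le m}\E\,\alpha_j(B_t).
$$
Since $\alpha_j$ is a seminorm, (T2) shows that $\|\alpha_j(B_t)\|_q\lesssim\bar\alpha_j(B)$ for each fixed $q$.

\begin{lemma}\label{blocks}
Let $Q$ be centered and $Q^*(z)=Q((z_1+\dots+z_m)/\sqrt m)$. There is a block polynomial $B$ such that for $p\ge2$ and $\rho>0$
$$
\|Q^*(G)-B(G)\|_p\le\frac C{\sqrt m}\|Q^*(G)\|_p,\qquad
|M_Q(\rho\sqrt p)-M_B(\rho\sqrt p)|\le\frac{C(1+\rho)^d}{\sqrt m}\|Q^*(G)\|_p,
$$
with $C=C(d)$. Moreover $\bar\alpha_j(B)\le C(d,m)\beta_j(Q)$.
\end{lemma}

\begin{proof}
Let $A^*$ be the smoothing of $Q^*$. We have $M_{Q^*}=M_Q$. Indeed, after a rotation $Q^*$ is $Q$ with some unused variables, and setting these to zero in $P$ neither changes $\la A^*,e^P\ra$ nor increases $\|P\|$. Put
$$
B(z)=\sum_{r=1}^dm^{-r/2}\sum_{t_1<\dots<t_r}a^{(r)}[z_{t_1},\dots,z_{t_r}].
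$$
The bound on $\bar\alpha_j(B)$ follows from \eqref{alpha} and \eqref{dec}. By \eqref{mom}, the other two bounds follow once we show that $\alpha_j(A^*-B)\lesssim m^{-1/2}\alpha_j(A)$.

The tensor $\nabla^r(A^*-B)(0)$ has the entries
$$
m^{-r/2}a^{(r)}_{i_1\dots i_r}\Bigl(1-\prod_{h<l}(1-1_{\{t_h=t_l\}})\Bigr).
$$
With independent random signs, $1_{\{t_h=t_l\}}=\E\epsilon_{t_h}\epsilon_{t_l}$. So multiplication by such an indicator does not increase any norm $\|\cdot\|_\cJ$, and it suffices to treat $m^{-r/2}a^{(r)}_{i_1\dots i_r}1_{\{t_1=t_2\}}$. The indices $t_3,\dots,t_r$ only contribute unit vectors. If the positions $1$ and $2$ are in the same group of $\cJ$, then $t_1,t_2$ contribute the vector $m^{-1}\sum_te_t\otimes e_t$, of length $m^{-1/2}$. If they are in different groups, with test tensors $u,u'$ having slices $u_t,u'_t$, the pairing is at most $m^{-1}\|a^{(r)}\|_\cJ\sum_t|u_t||u'_t|\le m^{-1}\|a^{(r)}\|_\cJ$.
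\end{proof}

\subsection{From an adapted shift to a polynomial}
By (T3), a measure with entropy $v\rho^2/2$ is the law of $G+\sqrt v\,w$, where $w$ is adapted and $\E|w|^2\le\rho^2$. The terms of the Taylor expansion of $B(G+\sqrt v\,w)$ are hard to evaluate because $w$ depends on $G$. We remove this dependence one block at a time and record it in the higher order coefficients of a polynomial.

\begin{proposition}\label{key}
Fix $m$ and $\rho$, and let $v\to\infty$ and $s/v\to\infty$. Let $w=(w_1,\dots,w_m)$, where $w_t$ is a function of $G_1,\dots,G_t$, and let $\Omega$ be events with $\liminf\P(\Omega)>0$ on which $|w|\le\rho$. Then there are random $P\in\cH$ with $\|P\|\le\rho$ and the following property. If $1\le k\le d$ and $B$ is a sequence of block polynomials with
\begin{equation}\label{hyp}
\bar\alpha_j(B)=O(v^{-j/2})\quad\text{for all }j,\qquad \bar\alpha_{k+1}(B)=o(v^{-k/2}s^{-1/2}),
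\end{equation}
then
$$
\E\bigl[\nabla^kB(G)[w,\dots,w]\,\big|\,\Omega\bigr]=\E\la B,P^k\ra+o(v^{-k/2}).
$$
\end{proposition}

\begin{proof}
Replace $w_t$ by $0$ whenever $|w_1|^2+\dots+|w_t|^2>\rho^2$. This changes nothing on $\Omega$, so we may assume that $|w|\le\rho$ everywhere. Let $\theta=1_\Omega$. On an extension of the probability space we construct $P_m=w,P_{m-1},\dots,P_0$, without reference to $B$ or $k$, such that
$$
P_t=w_1+\dots+w_t+V_t,\qquad \|P_t\|\le\rho,
$$
where $V_t\in\cH$ is a random polynomial in the variables $z_{t+1},\dots,z_m$ only. We then show that $e_t=\E[\theta\la B_t,P_t^k\ra]$ satisfies $e_t-e_{t-1}=o(v^{-k/2})$. Since $\la B_m,w^k\ra=\nabla^kB(G)[w,\dots,w]$ and $B_0=B$, a polynomial $P$ with the law of $P_0$ given $\Omega$ has the required property.

\emph{The construction.} Suppose that $P_t$ is given, and write $g=G_t$. Let $\xi$ be a new independent standard Gaussian vector in $\cH$, and set
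$$
\cY=\sigma\bigl(G_1,\dots,G_{t-1},\ \theta,\ P_t+s^{-1/2}\xi\bigr),\qquad \bar P=\E[P_t|\cY],\qquad \Delta=P_t-\bar P .
$$
Given $G_1,\dots,G_{t-1}$, the mutual information between $g$ and the last two generators of $\cY$ is at most $\log2+\rho^2s/2$. It equals the expected relative entropy of the law of $g$ given $\cY$. Applying (T3) to this conditional law, we get a standard Gaussian vector $g'$, independent of $\cY$, with $\E|g-g'|^2=O(s)$. Define
$$
W=\sum_{i=1}^Nz_{t,i}\,\E[g'_iV_t\,|\,\cY],\qquad P_{t-1}=\bar P+W,
$$
where we discard the monomials of $W$ of degree larger than $d$. They play no role in any pairing below.

As $w_1,\dots,w_{t-1}$ are $\cY$-measurable, $P_{t-1}$ has the required form. Each monomial of $W$ contains a variable of block $t$ and has degree at least two, while $\bar P$ has no such monomial. Hence $W\perp\bar P$. Given $\cY$, the $g'_i$ are centered and orthonormal, so Bessel's inequality gives
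$$
\|W\|^2\le\E\bigl[\|V_t-\E[V_t|\cY]\|^2\,\big|\,\cY\bigr]\le\E[\|\Delta\|^2|\cY].
$$
Therefore $\|P_{t-1}\|^2\le\E[\|P_t\|^2|\cY]\le\rho^2$.

\emph{The residual $\Delta$ is small in a weak norm.} Write $D=B_{t-1}$ and consider the seminorm
$$
\nu(U)=\sup_{U_i\in\cH,\ \|U_i\|\le1}|\la D,UU_2\cdots U_k\ra|,
$$
which depends only on $G_1,\dots,G_{t-1}$. We have $\Delta=-s^{-1/2}(\xi-\E[\xi|\cY])$. Jensen's inequality, \eqref{pac2} with $p=v$, and \eqref{hyp} yield
$$
\E\nu(\Delta)\le2s^{-1/2}\E\nu(\xi)=O(s^{-1/2}v^{(1-k)/2})=o(v^{-k/2}).
$$
Also $\nu(\Delta)\lesssim\alpha_k(D)$, whose $L^4$-norm is $O(v^{-k/2})$. By interpolation,
\begin{equation}\label{resid}
\|\nu(\Delta)\|_2=o(v^{-k/2}).
\end{equation}

\emph{Comparison of $e_t$ and $e_{t-1}$.} Since $D$ is affine in $z_t$, we have $B_t=D+g(\partial)D$, where $g$ is read as a linear form in $z_t$. Thus
$$
e_t=\E[\theta\la D,P_t^k\ra]+\sum_{r=0}^k\binom kr\E[\theta\la D,g\,\Delta^r\bar P^{k-r}\ra].
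$$
By \eqref{resid}, the first term is $\E[\theta\la D,\bar P^k\ra]+o(v^{-k/2})$.

For $r\ge2$ apply \eqref{pac1} with $j=k$ and $p=s$, conditionally on $G_1,\dots,G_{t-1}$. Here $\theta$ is absorbed into one of the factors, and all factors have norm at most $2\rho$. After the omission of any one factor, a factor $\Delta$ remains. So the expectation is bounded by a constant times
$$
\sqrt s\,\bar\alpha_{k+1}(B)+\|\nu(\Delta)\|_2+\sum_{i<k}s^{(i-k)/2}\bar\alpha_i(B)=o(v^{-k/2}).
$$

For $r=0,1$ replace $g$ by $g'$. The error is $\lesssim\E[\alpha_{k+1}(D)|g-g'|]=o(v^{-k/2})$. Now condition on $\cY$. The term with $r=0$ vanishes. In the term with $r=1$, the part of $\Delta$ that comes from $w_t$ does not contribute, because its product with $g'$ is quadratic in $z_t$. What remains is $k\,\E[\theta\la D,W\bar P^{k-1}\ra]$.

Finally, $W^2$ is also quadratic in $z_t$, so that
$$
\la D,\bar P^k\ra+k\la D,W\bar P^{k-1}\ra=\la D,(\bar P+W)^k\ra .
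$$
Hence $e_t=e_{t-1}+o(v^{-k/2})$.
\end{proof}

\subsection{The upper and the lower bound}

\begin{proof}[Proof of Theorem \ref{main}]
Normalize $Q$ so that $b=1$. It suffices to prove that every subsequence has a further subsequence along which \eqref{upper} and \eqref{lower} hold. So we may assume that each of the bounded sequences $v^{j/2}\beta_j(Q)$ converges. Let $K$ be the set of $j$ with a positive limit. By Assumption \ref{noncrit}, $k\in K$ implies $k+1\notin K$. Choose $s$ with $s/v\to\infty$ so slowly that $\beta_{k+1}(Q)=o(v^{-k/2}s^{-1/2})$ for all $k\in K$.

Take $B$ from Lemma \ref{blocks}. For fixed $\rho,\eps$ and large fixed $m$, Markov's inequality gives $\P(|Q^*(G)-B(G)|>\eps)\le e^{-\rho^2v}$, and $|M_Q(\rho\sqrt v)-M_B(\rho\sqrt v)|\le\eps$. It is thus enough to prove the two bounds with $B$ in place of $Q$, for fixed $m$.

The polynomials $B$ satisfy \eqref{hyp} for all $k\in K$, and $\bar\alpha_j(B)=o(v^{-j/2})$ for $j\notin K$. Put
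$$
\Phi(P)=\sum_{k\in K}\frac{v^{k/2}}{k!}\la B,P^k\ra .
$$
On balls of fixed radius, $\Phi$ is Lipschitz uniformly in $n$, and $\Phi(P)=\la B,e^{\sqrt vP}\ra+o(1)$ uniformly. In the Taylor expansion of $B(G+\sqrt v\,w)$ around $G$, the terms of order $j\notin K$ tend to zero in $L^1$ on $\{|w|\le\rho\}$. This includes $j=0$, since $\|B(G)\|_2=\alpha_1(B)=O(v^{-1/2})$. In the situation of Proposition \ref{key} we therefore have
\begin{equation}\label{taylor}
\E[B(G+\sqrt v\,w)\,|\,\Omega]=\E\Phi(P)+o(1).
\end{equation}

\emph{The upper bound.} Suppose that for some $r<\rho$ the set $S=\{B>M_B(\rho\sqrt v)+\eps\}$ has measure at least $e^{-vr^2/2}$ along a subsequence. Apply (T3) to $\gamma(\cdot|S)$. This gives an adapted $w$ with $G+\sqrt v\,w\in S$ almost surely and $\E|w|^2\le r^2$. The event $\Omega=\{|w|\le\rho\}$ has probability at least $1-r^2/\rho^2$. Then \eqref{taylor} gives $M_B(\rho\sqrt v)+\eps\le M_B(\rho\sqrt v)+o(1)$, a contradiction.

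\emph{The lower bound.} Fix $\eta>0$ and let $R$ maximize $\Phi(P)-\eta\|P\|^2$ over $\|P\|\le\rho$. Then
\begin{equation}\label{nearmax}
\Phi(R)\ge M_B(\rho\sqrt v)-\eta\rho^2-o(1).
\end{equation}
The gradient of $\Phi$ at $R$ is $\lambda R$ for some $\lambda\ge2\eta$, that is,
$$
R=\frac1\lambda\sum_{k\in K}\frac{v^{k/2}}{(k-1)!}\,B\lrcorner R^{k-1}.
$$
So $R$ is a block polynomial. Translations commute with $R(\partial)$, whence
$$
\bar\alpha_j(R)\lesssim\sum_{k\in K}v^{k/2}\bar\alpha_{k-1+j}(B).
$$
Consequently $R/\sqrt v$ satisfies \eqref{hyp} with $k=1$.

Write $R(z)=\sum_th_t(z_1,\dots,z_{t-1})\cdot z_t$ and put $w_t=h_t(G_1,\dots,G_{t-1})$. This is the conditional expectation, given $G_1,\dots,G_{t-1}$, of the gradient of $R$ in block $t$ at $G$. Hence
$$
\E|w|^2=\E[\nabla R(G)\cdot w]=\|R\|^2 .
$$
The lengths of $w$ and $\nabla R(G)$ are $\lesssim\sum_t\alpha_1(R_t)$. The operator norms of their derivatives with respect to $G$ are $\lesssim\sum_t\alpha_2(R_t)$, which is $O(v^{-1/2})$ in $L^4$. By the Gaussian Poincar\'e inequality, the variances of $|w|^2$ and $\nabla R(G)\cdot w$ tend to zero. Passing to a subsequence with $\|R\|\to r\le\rho$, both quantities converge to $r^2$ in $L^2$.

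We claim that $\P(B(G+\sqrt v\,w)\le\Phi(R)-\eta)\to0$. Otherwise, along a subsequence and for any fixed $\delta\in(0,1)$, the intersection $\Omega$ of this event with $\{|w|\le r+\delta\}$ has probability bounded away from zero. Proposition \ref{key} gives $P$ with $\|P\|\le r+\delta$. Applied to $R/\sqrt v$, it shows that $\E\la R,P\ra\to r^2$, so that
$$
\E\|P-R\|^2\le(r+\delta)^2-r^2+o(1).
$$
On the other hand $\E\Phi(P)\le\Phi(R)-\eta+o(1)$ by \eqref{taylor}. For small $\delta$ this contradicts the Lipschitz property of $\Phi$, and the claim follows.

The map $G\mapsto G+\sqrt v\,w$ shifts each block by a function of the preceding blocks. The law $\mu$ of its image thus has $H(\mu|\gamma)=v\E|w|^2/2\le v\rho^2/2$. The set $S=\{B>\Phi(R)-\eta\}$ satisfies $\mu(S)\to1$, and
$$
-\log\gamma(S)\le\frac{H(\mu|\gamma)+\log2}{\mu(S)}.
$$
Together with \eqref{nearmax}, for small $\eta$, this proves \eqref{lower}.

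\emph{The remaining assertions.} By \eqref{alpha} and \eqref{mom}, the functions $\rho\mapsto M_{\pm Q}(\rho\sqrt v)$ are locally Lipschitz, uniformly in $n$. This gives the existence of continuous subsequential limits $\ell_\pm$, and, with $\rho=\sqrt2\pm\delta$, the statement about $t_v$. For $x>0$, \eqref{upper} gives $\limsup v^{-1}\log\P(Q(G)\ge x)\le-I(x)$, and \eqref{lower} gives $\liminf v^{-1}\log\P(Q(G)>x-\eps)\ge-I(x)$. Since $\ell_+$ is continuous and nondecreasing, $I(x+\eps)>I(x)$ whenever $x\ge0$ and $I(x)<\infty$. So the lower bound holds for $(x-\eps,x+\eps)$ as well. The same applies to $-Q$, and the LDP follows.
\end{proof}

\section{Multilinear polynomials with Lindeberg's method}

In this section $Q=Q_n$ is nonzero, multilinear and of degree at most $d$, with $Q(0)=0$. As before $v\to\infty$ and $b=\|Q(G)\|_v$. We do not need Assumption \ref{noncrit}. We replace $G$ by a vector $X=(X_1,\dots,X_N)$, whose law may depend on $n$.

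\begin{ass}\label{subg}
The $X_i$ are independent, with $\E X_i=0$, $\E X_i^2=1$ and $\E e^{c_0X_i^2}\le2$, for a fixed $c_0>0$.
\end{ass}

The classical condition for invariance is that
$$
\tau=\max_i\E(\partial_iQ(G))^2\big/\E Q(G)^2
$$
be small. On an event of probability $e^{-v}$, about $v$ variables can behave atypically together. This suggests the following quantity, in which $\nabla_J=(\partial_i)_{i\in J}$:
$$
\iota=\frac{\sqrt v}{b}\max_{\#J\le v}\bigl\||\nabla_JQ(G)|\bigr\|_v .
$$

\begin{theorem}\label{inv}
The following statements are equivalent.
\begin{itemize}
\item[(a)] $\iota\to0$.
\item[(b)] For every $X$ that satisfies Assumption \ref{subg} for some $c_0$, and every bounded continuous $\varphi:\R\to\R$,
$$
\frac1v\log\frac{\E e^{v\varphi(Q(X)/b)}}{\E e^{v\varphi(Q(G)/b)}}\to0 .
$$
\item[(c)] This limit holds, for all such $\varphi$, whenever the $X_i$ are i.i.d.\ with a standardized sub-Gaussian law that does not depend on $n$.
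\end{itemize}
If (a) and Assumptions \ref{noncrit} and \ref{subg} hold, then all conclusions of Theorem \ref{main} are true for $Q(X)$, with the same $M_Q$ and $b$.
\end{theorem}

\begin{remark}\label{tau}
By hypercontractivity and \eqref{mom} we have $\iota\lesssim(\tau v^d)^{1/2}$. So $\tau v^d\to0$ is sufficient for (b). The condition $\tau v^d=O(1)$ is not. To see this, take integer $v$ and
$$
Q=v^{-d/2}\sum_{i\le v^d}x_i+v^{-(d-1)/2}\prod_{l=1}^d\Bigl(v^{-1/2}\sum_{i\le v}y_{l,i}\Bigr).
$$
Here $\tau\asymp v^{-d}$ and $b\asymp\sqrt v$, and the set $J$ of the variables $y_{1,i}$ shows that $\iota\gtrsim1$.
\end{remark}

We need two preparations. First, let the $Z_i$ be independent and centered with $\E e^{cZ_i^2}\le2$ for a fixed $c>0$. Let $F$ be multilinear of degree at most $d$, with values in a normed space. Then
\begin{equation}\label{dom}
\|F(Z)\|_p\lesssim\|F(G)\|_p,\qquad p\ge1 .
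\end{equation}
Indeed, a comparison of tails gives $\E(\pm Z_i-t)_+\le\E(CG_i-t)_+$ for $t\ge0$, so $Z_i$ is dominated by $CG_i$ in the convex order. Replacing one coordinate at a time gives $\|F(Z)\|_p\le\|F(CG)\|_p$, and (T2) removes the factor $C$.

Second, the replacement argument will need a set $J$ that may depend on $G$. The next lemma shows that this makes no difference. For its proof put
$$
\cK_j=\{Q\lrcorner(P_1\cdots P_{j-1}):\ P_i\in\cH,\ \|P_i\|\le1\},\qquad \|W\|_J^2=\sum_{i\in J}\|\partial_iW\|^2,
$$
so that $\cK_1=\{Q\}$. The polynomial $Q_J(x,y)=\sum_{i\in J}y_i\partial_iQ(x)$ has Gaussian $L^p$-norm $\asymp\sqrt p\,\||\nabla_JQ(G)|\|_p$. It is linear in $y$. If $P=P_0(x)+\sum_iy_iV_i(x)+\dots$, it follows that
$$
\la Q_J,P^j\ra=j\sum_{i\in J}\la\partial_i(Q\lrcorner P_0^{j-1}),V_i\ra .
$$
With \eqref{alpha} this shows that $\alpha_j(Q_J)\asymp\sup_{W\in\cK_j}\|W\|_J$. By \eqref{mom},
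\begin{equation}\label{grad}
\sqrt p\,\bigl\||\nabla_JQ(G)|\bigr\|_p\asymp\sum_{j=1}^dp^{j/2}\sup_{W\in\cK_j}\|W\|_J,\qquad p\ge2 .
\end{equation}
This expresses $\iota$ through the coefficients of $Q$. If $J$ contains all indices, then $\|W\|_J\asymp\|W\|$ on $\cH$, and so
\begin{equation}\label{fullgrad}
\sqrt p\,\bigl\||\nabla Q(G)|\bigr\|_p\asymp\|Q(G)\|_p .
\end{equation}

\begin{lemma}\label{adapt}
Let $\iota^*=b^{-1}\sqrt v\,\bigl\|\max_{\#J\le v}|\nabla_JQ(G)|\bigr\|_v$. For $v\ge2$ and $0<\delta<1/e$,
$$
\iota^*\lesssim(\log(1/\delta))^{d/2}\bigl(\sqrt\delta+\iota/\delta\bigr).
$$
In particular, $\iota\to0$ implies $\iota^*\to0$.
\end{lemma}

\begin{proof}
Let $b=1$ and $p=v\log(1/\delta)$. Let $S$ be a random set, independent of $G$, that contains each index independently with probability $\delta$. It contains a given set of size at most $v$ with probability at least $\delta^v=e^{-p}$. Hence $\iota^*\le e\sqrt v\,\||\nabla_SQ(G)|\|_p$, the norm being taken over $S$ and $G$. Applying \eqref{grad} for each value of $S$, we get
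$$
\iota^*\lesssim(\log(1/\delta))^{d/2}\sum_{j=1}^d\Bigl\|\sup_{W\in v^{j/2}\cK_j}\|W\|_S\Bigr\|_p .
$$
The set $v^{j/2}\cK_j$ has radius $\lesssim1$ by \eqref{mom}, and Gaussian width $\lesssim\sqrt v$ by \eqref{pac2}. By Sudakov's inequality it contains a $\delta$-net $\mathcal N$ with $\log\#\mathcal N\lesssim v/\delta^2$.

Fix $W\in\mathcal N$ and put $c_i=\|\partial_iW\|^2$. Then $\sum_ic_i\lesssim1$. By \eqref{grad} with exponent $v$, the $\lfloor v\rfloor$ largest $c_i$ have sum $\lesssim\iota^2$. So all other $c_i$ are at most $\eta=C\iota^2/v$. Using $e^x\le1+2x$ on $[0,1]$ for these, we find $\E\exp(\|W\|_S^2/\eta)\le\exp(Cv+C\delta/\eta)$. Summing over the net yields
$$
\Bigl\|\max_{W\in\mathcal N}\|W\|_S^2\Bigr\|_p\lesssim\eta\,(v/\delta^2+\delta/\eta+p)\lesssim\delta+\iota^2/\delta^2 .
$$
Passing from the net to the whole set changes $\|W\|_S$ by at most $C\delta$.
\end{proof}

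\begin{proof}[Proof of Theorem \ref{inv}]
Let $b=1$. Clearly (b) implies (c).

\emph{(a) implies (b).} By \eqref{dom}, both $|Q(X)|$ and $|Q(G)|$ exceed $L$ with probability at most $(C/L)^v$. So we may assume that $\varphi$ has three bounded derivatives. Constants may now depend on $\varphi$ and $c_0$.

We replace all variables simultaneously, so that the errors for different coordinates are averaged against the same measure. With $X$ and $G$ independent, put
$$
Z=X\sin\vartheta+G\cos\vartheta,\qquad \dot Z=X\cos\vartheta-G\sin\vartheta,\qquad f=e^{v\varphi(Q)} .
$$
Then $\E\dot Z_i=\E\dot Z_iZ_i=0$ and $\frac{d}{d\vartheta}\E f(Z)=\sum_i\E[\dot Z_i\partial_if(Z)]$. Let $y=v\nabla Q(Z)$. By multilinearity, $y_i$ does not depend on $Z_i$.

Fix all coordinates but the $i$th, and write $\E_i$ for the remaining expectation. As a function of this coordinate, $f$ is a constant multiple of
$$
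u(x)=\exp\bigl(v\varphi(q+y_ix/v)-v\varphi(q)\bigr)
$$
for some $q$. We have $|\log u(x)|\lesssim|y_ix|$, $|u'|\lesssim|y_i|u$ and $|u'''|\lesssim|y_i|^3u$. If $|y_i|\le1$, then $\E_iu(Z_i)\gtrsim1$ by Jensen's inequality, and
$$
|\E_i\dot Z_iu'(Z_i)|=\bigl|\E_i\dot Z_i\bigl(u'(Z_i)-u'(0)-Z_iu''(0)\bigr)\bigr|\lesssim|y_i|^3 .
$$
If $|y_i|>1$, Jensen's inequality and the sub-Gaussian tails give
$$
\exp\Bigl(|y_i|\frac{\E_i|\dot Z_i|u(Z_i)}{\E_iu(Z_i)}\Bigr)\le\frac{\E_ie^{|y_i\dot Z_i|}u(Z_i)}{\E_iu(Z_i)}\le e^{Cy_i^2},
$$
so that $|\E_i\dot Z_iu'(Z_i)|\lesssim y_i^2\,\E_iu(Z_i)$. With $\Psi=\sum_i\min\{y_i^2,|y_i|^3\}$ we conclude that
$$
\Bigl|\frac d{d\vartheta}\log\E f(Z)\Bigr|\lesssim\frac{\E[\Psi f(Z)]}{\E f(Z)}\lesssim\|\Psi\|_{v/3}.
$$
The last step is Jensen's inequality for the density $f(Z)/\E f(Z)$, which is at most $e^{2v\|\varphi\|_\infty}$.

Let $y^*=\max_{\#J\le v}|y_J|$. All but the $\lfloor v\rfloor$ largest $|y_i|$ are $\lesssim y^*/\sqrt v$, and therefore
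$$
\Psi\lesssim y^*|y|+y^*|y|^2/\sqrt v .
$$
By \eqref{dom} and \eqref{fullgrad}, $\||y|\|_v\lesssim\sqrt v$ and $\|y^*\|_v\lesssim\iota^*\sqrt v$. H\"older's inequality gives $\|\Psi\|_{v/3}\lesssim\iota^*v$. Integration over $0\le\vartheta\le\pi/2$ and Lemma \ref{adapt} prove (b).

\emph{(c) implies (a).} Suppose that $\iota\ge\iota_0>0$ along a subsequence, and let $J$ attain the maximum in the definition of $\iota$. For a small fixed $\delta$ take $S$ as in Lemma \ref{adapt}, and put
$$
X_i=\sigma_iG_i,\qquad \sigma_i^2=\tfrac12\bigl(1+\delta^{-1}1_{\{i\in S\}}\bigr).
$$
These variables are i.i.d., standardized and sub-Gaussian. In what follows constants depend on $d$ only.

Condition on any $S\supset J$ and let $\tilde Q(x)=Q((\sigma_ix_i)_i)$. We have $1/\sigma_i\le\sqrt2$ for all $i$, and $1/\sigma_i\le\sqrt{2\delta}$ for $i\in J$. By \eqref{dom} and \eqref{fullgrad},
$$
\iota_0\le\sqrt{2\delta v}\,\bigl\||(\nabla\tilde Q)((G_i/\sigma_i)_i)|\bigr\|_v\lesssim\sqrt\delta\,\|\tilde Q(G)\|_v .
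$$
Put $x_0=c\iota_0\delta^{-1/2}$ with $c$ small. For small $\delta$, \eqref{pz} gives
$$
\P(|Q(X)|\ge x_0)\ge\delta^ve^{-Cv},\qquad \P(|Q(G)|\ge x_0/2)\le\exp\bigl(-c'v\,\iota_0^{2/d}\delta^{-1/d}\bigr).
$$
If $\delta$ is small enough, the second rate is strictly larger than the first. Choose $\varphi\le0$ with $\varphi(x)=0$ for $|x|\ge x_0$ and $\varphi(x)=-L$ for $|x|\le x_0/2$. For large $L$ this contradicts (c).

\emph{The last assertion.} Pass to a subsequence along which $M_Q(\rho\sqrt v)$ converges. Apply (b) to functions $\varphi$ that increase from $-L$ to $0$ on a short interval just above, or just below, the limit, with $L>\rho^2/2$. This transfers \eqref{upper} and \eqref{lower} to $Q(X)$. The other conclusions of Theorem \ref{main} were deduced from these two bounds.
\end{proof}

\section{Explicit rate functions}

\subsection{One dominating term}
We return to centered polynomials that need not be multilinear, and abbreviate $\alpha_j=\alpha_j(A)$. If a single term dominates Lata\l a's sum \eqref{mom}, the tail is of Weibull type with an explicit constant.

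\begin{theorem}\label{power}
Fix $k\in\{1,\dots,d\}$ with $\alpha_k>0$, let $v\to\infty$, and put $a=v^{k/2}\alpha_k/k!$. Then
\begin{equation}\label{weibull}
\frac1v\log\P(|Q(G)|>xa)\to-\frac{x^{2/k}}2\qquad\text{for all }x>0
\end{equation}
if and only if $v^{j/2}\alpha_j=o(a)$ for all $j\ne k$. In this case Assumption \ref{noncrit} holds.
\end{theorem}

\begin{proof}
Suppose that the $k$th term dominates, so that $a\asymp b$. By \eqref{mom} with $p=\lambda v$,
$$
\limsup v^{j/2}\beta_j/a\lesssim\lambda^{(k-j)/2}\qquad\text{for every }\lambda>0 .
$$
Letting $\lambda$ tend to $0$ or $\infty$ shows that $v^{j/2}\beta_j=o(b)$ for $j\ne k$. So Assumption \ref{noncrit} holds. The larger of the two numbers $M_{\pm Q}(\rho\sqrt v)$ is $\rho^ka+o(a)$, and Theorem \ref{main} gives \eqref{weibull}.

Conversely, \eqref{weibull} and the first bound in \eqref{pz} imply that $\limsup\|Q(G)\|_{\lambda v}/a\lesssim\lambda^{k/2}$ for every $\lambda>0$. By \eqref{mom}, $\limsup v^{j/2}\alpha_j/a\lesssim\lambda^{(k-j)/2}$, and we conclude in the same way.
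\end{proof}

\subsection{The normal rate function and the fourth cumulant}
The case $k=1$ gives moderate deviation versions of the fourth moment theorem \cite{NP} and of the universality of Wiener chaos \cite{NPR}.

\begin{corollary}
Let $Q$ be centered with $\E Q(G)^2=1$, and let $v\to\infty$.
\begin{itemize}
\item[(i)] $Q(G)/\sqrt v$ satisfies an MDP with speed $v$ and rate function $x^2/2$ if and only if $v^{(j-1)/2}\alpha_j\to0$ for $j=2,\dots,d$.
\item[(ii)] Let $Q(G)$ lie in the $d$th Wiener chaos, $d\ge2$, and let $\kappa=\E Q(G)^4-3$. The MDP holds if $\kappa v^{2(d-1)}\to0$. It can fail if $\kappa v^{2(d-1)}$ is only bounded.
\item[(iii)] Let $Q$ be multilinear without linear terms. If the MDP holds for $Q(G)/\sqrt v$, then it holds for $Q(X)/\sqrt v$ whenever $X$ satisfies Assumption \ref{subg}.
\end{itemize}
\end{corollary}

\begin{remark}
The cumulant bounds of \cite{ST} give the range in (ii) for $d=2$, and a smaller range for $d\ge3$.
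\end{remark}

\begin{proof}
(i) Necessity follows from Theorem \ref{power}. Under the condition, Assumption \ref{noncrit} holds and $M_{\pm Q}(\rho\sqrt v)=\rho\sqrt v+o(\sqrt v)$ for both signs. Now apply Theorem \ref{main}.

(ii) By \cite{NP}, the squared norm of each nontrivial contraction of $a^{(d)}$ with itself is $\lesssim\kappa$. This squared norm is $\operatorname{tr}(FF^T)^2\ge\|F\|_{\op}^4$, where $F$ is $a^{(d)}$ arranged as a matrix according to a partition into two groups. Refining a partition decreases its norm. So $\alpha_j\lesssim\kappa^{1/4}$ for all $j\ge2$, and (i) applies.

For the second claim let $H_d$ be the normalized Hermite polynomial, $\delta=v^{-(d-1)/2}$, $N\ge\delta^{-4}$ and
$$
Q=\delta H_d(x_0)+\sqrt{(1-\delta^2)/N}\,\sum_{i=1}^NH_d(x_i).
$$
Then $\kappa\lesssim\delta^4$ and $\alpha_d\ge\delta$, so the condition in (i) fails.

(iii) Here $\partial_iQ\in\cH$, and therefore $\|\partial_iQ\|=\|Q\lrcorner z_i\|\lesssim\alpha_2$. Thus $\|Q\|_J\lesssim\sqrt v\,\alpha_2$ for $\#J\le v$. Now \eqref{grad} and (i) give $\iota\lesssim\sum_{j\ge2}v^{(j-1)/2}\alpha_j\to0$, and Theorem \ref{inv} applies.
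\end{proof}

\subsection{Two examples}
In both examples $X$ satisfies Assumption \ref{subg}, $v\to\infty$ and $v=o(n)$.

\begin{example}
The simplest case with $1<k<d$ is $Q=LR$, where $L=n^{-1/2}\sum_{i\le n}x_i$ and $R=n^{-1/2}\sum_{i\le n}y_iz_i$. Here $\alpha_1=\alpha_2=1$ and $\alpha_3\asymp n^{-1/2}$, and \eqref{grad} gives $\iota\lesssim\sqrt{v/n}$. So $Q(X)/v$ satisfies an MDP with speed $v$ and rate function $|x|$. The polynomial that attains $\alpha_2$ is $(L+R)/\sqrt2$. Shifts of the mean alone only reach levels of order $v^{3/2}/\sqrt n=o(v)$. Note that $Q$ is a sum with the random variance $R^2$, and that
$$
|x|=\inf_{s>0}\{x^2/(2s)+s/2\}
$$
has the form found in \cite{EL} for random sums with a strongly fluctuating index.
\end{example}

\begin{example}
Let $Q=\sum x_ix_jx_l$, summed over the three-element subsets $\{i,j,l\}$ of $\mathbb Z/n\mathbb Z$ with $i+j+l=0$. Then $\alpha_1^2=n^2/6+O(n)$.

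For a unit vector $u$ we have $6Q(u)=\sum_lu_l(u*u)_{-l}+O(1)$. This sum is at most $\sum_l|u_l|\le\sqrt n$, with equality for the positive constant vector. Hence $\alpha_3=\sqrt n+O(1)$.

The Hessian of $Q$ at $G$ is the matrix $(G_{-i-j})_{i,j}$ with a bounded number of entries removed from each row and column. The discrete Fourier transform therefore gives $\beta_2\lesssim\sqrt{n\log n}$. So $b\asymp\sqrt v\,n+v^{3/2}\sqrt n\gtrsim vn^{3/4}$ and $v\beta_2=o(b)$, which is Assumption \ref{noncrit}.

By \eqref{grad} and the bound $\max_l(|u|*|u'|)_l\le1$ for unit vectors,
$$
\iota\,b\lesssim v\sqrt{n\log n}+v^2=o(b).
$$
Thus Theorems \ref{main} and \ref{inv} apply in the whole range $1\ll v\ll n$, whereas Remark \ref{tau} alone would require $v=o(n^{1/3})$.

In $\la Q,e^P\ra$ the first order term sees only the cubic part of $P$, the second order term is negligible, and the third order term sees only the linear part. Hence the level exceeded by $Q(X)$ with probability $e^{-v}$ is
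$$
(1+o(1))\max_{0\le y\le\sqrt{2v}}\Bigl(n\sqrt{\frac{2v-y^2}6}+\frac{\sqrt n\,y^3}6\Bigr).
$$
The rate function is quadratic for $v\ll\sqrt n$ and has the exponent $2/3$ for $v\gg\sqrt n$, and the formula also covers the transition at $v\asymp\sqrt n$. Of the rule of thumb in the introduction, universality survives up to speed $o(n)$, while the normal tail is lost already at speed $\sqrt n$.
\end{example}

\begin{thebibliography}{99}

\bibitem{AW} R. Adamczak and P. Wolff, \emph{Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order}, Probab. Theory Related Fields \textbf{162} (2015), 531--586.

\bibitem{AA} I. Aden-Ali, \emph{On the injective norm of sums of random tensors and the moments of Gaussian chaoses}, preprint, 2025.

\bibitem{AG} M. A. Arcones and E. Gin\'e, \emph{On decoupling, series expansions, and tail behavior of chaos processes}, J. Theoret. Probab. \textbf{6} (1993), 101--122.

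\bibitem{Aug} F. Augeri, \emph{Nonlinear large deviation bounds with applications to Wigner matrices and sparse Erd\H os--R\'enyi graphs}, Ann. Probab. \textbf{48} (2020), 2404--2448.

\bibitem{Bor} C. Borell, \emph{Tail probabilities in Gauss space}, Lecture Notes in Math. \textbf{644}, Springer, 1978.

\bibitem{Cha} S. Chatterjee, \emph{A generalization of the Lindeberg principle}, Ann. Probab. \textbf{34} (2006), 2061--2076.

\bibitem{CD} S. Chatterjee and A. Dembo, \emph{Nonlinear large deviations}, Adv. Math. \textbf{299} (2016), 396--450.

\bibitem{DS} A. De and R. A. Servedio, \emph{Efficient deterministic approximate counting for low-degree polynomial threshold functions}, Proc. 46th ACM Symposium on Theory of Computing, 2014.

\bibitem{EL} P. Eichelsbacher and M. L\"owe, \emph{Lindeberg's method for moderate deviations and random summation}, arXiv:1705.03837.

\bibitem{ES} P. Eichelsbacher and U. Schmock, \emph{Rank-dependent moderate deviations of $U$-empirical measures in strong topologies}, Probab. Theory Related Fields \textbf{126} (2003), 61--90.

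\bibitem{EM} A. El Alaoui and A. Montanari, \emph{An information-theoretic view of stochastic localization}, IEEE Trans. Inform. Theory \textbf{68} (2022).

\bibitem{Eld} R. Eldan, \emph{Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations}, Geom. Funct. Anal. \textbf{28} (2018), 1548--1596.

\bibitem{Eld2} R. Eldan, \emph{Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation}, Probab. Theory Related Fields \textbf{176} (2020), 737--755.

\bibitem{FK} X. Fang and Y. Koike, \emph{From $p$-Wasserstein bounds to moderate deviations}, Electron. J. Probab. \textbf{28} (2023).

\bibitem{HMP} R. Herry, D. Malicet and G. Poly, \emph{Limit distributions for polynomials with independent and identically distributed entries}, preprint, 2024.

\bibitem{HAO} K. H. Huang, M. Austern and P. Orbanz, \emph{Gaussian universality for approximately polynomial functions of high-dimensional data}, arXiv:2403.10711.

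\bibitem{Lat} R. Lata\l a, \emph{Estimates of moments and tails of Gaussian chaoses}, Ann. Probab. \textbf{34} (2006), 2315--2331.

\bibitem{Led} M. Ledoux, \emph{A note on large deviations for Wiener chaos}, S\'eminaire de Probabilit\'es XXIV, Lecture Notes in Math. \textbf{1426}, Springer, 1990, 1--14.

\bibitem{Lin} J. W. Lindeberg, \emph{Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung}, Math. Z. \textbf{15} (1922), 211--225.

\bibitem{MOO} E. Mossel, R. O'Donnell and K. Oleszkiewicz, \emph{Noise stability of functions with low influences: invariance and optimality}, Ann. of Math. \textbf{171} (2010), 295--341.

\bibitem{NPR} I. Nourdin, G. Peccati and G. Reinert, \emph{Invariance principles for homogeneous sums: universality of Gaussian Wiener chaos}, Ann. Probab. \textbf{38} (2010), 1947--1985.

\bibitem{NP} D. Nualart and G. Peccati, \emph{Central limit theorems for sequences of multiple stochastic integrals}, Ann. Probab. \textbf{33} (2005), 177--193.

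\bibitem{Rot} V. I. Rotar', \emph{Limit theorems for polylinear forms}, J. Multivariate Anal. \textbf{9} (1979), 511--530.

\bibitem{ST} M. Schulte and C. Th\"ale, \emph{Cumulants on Wiener chaos: moderate deviations and the fourth moment theorem}, J. Funct. Anal. \textbf{270} (2016), 2223--2248.

\bibitem{Tal} M. Talagrand, \emph{Transportation cost for Gaussian and other product measures}, Geom. Funct. Anal. \textbf{6} (1996), 587--600.

\end{thebibliography}

\end{document}
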